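# A second moment proof of the Wilks phenomenon of generalized fractional Bayes factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Xu (2020) obtained the limiting distribution of the generalized fractional Bayes factor under the null hypothesis and under local alternatives. Their theorem covers three settings for the training fraction, and most of its proof concerns the two in which the fraction vanishes. In this paper, we give a short proof of the whole theorem. The main observation is that the mean and the root mean square of the normalized power marginal likelihood both lie between two deterministic integrals, whose ratio tends to one. This replaces the original entropy argument. It also shows that all the conditions on the variance of the log-likelihood ratio can be dropped. An example with normal data illustrates the bounds and explains a condition left implicit in the original statement.

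*Key words:* fractional Bayes factor, power posterior, Rényi divergence, second moment method, Wilks phenomenon.

## 1 Introduction

In a regular parametric model, the likelihood ratio test can be calibrated without knowing the nuisance parameters, because its limiting null distribution is chi-squared (Wilks, 1938). This freedom from nuisance parameters is known as the Wilks phenomenon. The test requires the likelihood to be maximized, however, and in some common models the likelihood is unbounded.

Bayes factors integrate the likelihood instead, at the price of a dependence on the priors that persists in the limit. The posterior Bayes factor (Aitkin, 1991) and the fractional Bayes factor (O'Hagan, 1995) were designed to reduce this dependence. Each is the ratio of two Bayes factors, computed with the likelihood raised to powers $a>b>0$. Wang and Xu (2020) called such a ratio a generalized fractional Bayes factor. Their main result, Theorem 2, establishes the Wilks phenomenon when $b$ is fixed and when $b\to0$ with $nb\to\infty$. It also identifies the prior-dependent limit when $nb$ converges to a constant. The maximum likelihood estimate need not exist.

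The difficulty lies in the case $b\to0$. The relevant parameters are then at distance of order $(nb)^{-1/2}$ from the true value, while the likelihood expansion is assumed only at distance of order $n^{-1/2}$. Wang and Xu (2020, Lemma 7) introduce an auxiliary density and decompose its Kullback-Leibler divergence from the power posterior. They show that this divergence vanishes in mean, and they separately control a random linear term. The latter step needs a second, weighted Laplace estimate, together with local and global conditions on the variance of the log-likelihood ratio. Theirs is the only earlier proof of the theorem that we know.

In this paper, we replace that argument by one chain of inequalities, Proposition 1, which holds for every model, prior and sample size. The square of a likelihood ratio raised to the power $b$ is the same ratio raised to the power $2b$. Hence its expectation is given exactly by a Rényi divergence of order $1-2b$, and this order tends to one. Concentration follows from the Jensen and Cauchy-Schwarz inequalities. The other ingredients are the standard Laplace and contiguity arguments, also used by Wang and Xu (2020), and we give them in full.

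Several earlier ideas are closely related. The first moment of a fractional likelihood ratio underlies the theory of power posteriors; see Walker and Hjort (2001) and Bhattacharya et al. (2019). Haussler and Opper (1997) bounded the cumulative relative entropy risk through Laplace transforms of divergences under the prior. Wang and Xu (2020, display (19)) already compare the Rényi and Kullback-Leibler integrals used below and let the order tend to one. Comparing two moments of a partition function is a classical device in statistical mechanics; see, e.g., Talagrand (2003). Our contribution is to notice that here the second moment is controlled by the same kind of integral as the first, so that no separate analysis of fluctuations is needed. Vanishing powers were also studied by Ray et al. (2026). They assume an asymptotically normal maximum likelihood estimate and a uniform likelihood expansion at the scale $(nb)^{-1/2}$, neither of which is assumed here.

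Section 2 states the theorem and the moment bounds. Section 3 gives an example, and Section 4 contains closing remarks. The proofs are in the Appendices.

## 2 Wilks phenomenon of Bayes factors

Let $\mathbf X^n=(X_1,\dots,X_n)$ be an iid sample from a density $p(x|\theta)$ with respect to a $\sigma$-finite measure $\mu$. The density is jointly measurable, and $\theta$ ranges over an open set $\Theta\subset\mathbb R^p$. Write $p_n(\mathbf X^n|\theta)$ for the likelihood and $P_\theta^n$ for the law of the sample. Split $\theta=(\nu,\xi)$ with $\nu\in\mathbb R^{p_0}$ and $p_0<p$. The null hypothesis is $\xi=\xi_0$, and $\tilde\Theta_0=\{\nu:(\nu,\xi_0)\in\Theta\}$. Fix $\theta_0=(\nu_0,\xi_0)\in\Theta$. The symbols $P$, $E$, $o_P$ and $O_P$ refer to $P^n_{\theta_0}$.

Let $\pi(\theta)$ and $\pi_0(\nu)$ be prior densities, possibly improper. Throughout, they are continuous and positive at $\theta_0$ and $\nu_0$, respectively. Put $R_n(\theta)=\log\{p_n(\mathbf X^n|\theta_0)/p_n(\mathbf X^n|\theta)\}$. For $t>0$, define the normalized power marginal likelihoods

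$$
M_t=\int_\Theta e^{-tR_n(\theta)}\pi(\theta)\,\mathrm d\theta,\qquad
M_t^{(0)}=\int_{\tilde\Theta_0}e^{-tR_n(\nu,\xi_0)}\pi_0(\nu)\,\mathrm d\nu .
$$

Here $e^{-\infty}=0$, and if $p_0=0$, integration in $\nu$ means evaluation. The generalized fractional Bayes factor is

$$
\Lambda_{a,b}=\mathrm{BF}_a/\mathrm{BF}_b,\qquad\text{where }\ \mathrm{BF}_t=M_t/M_t^{(0)} .
$$

The first assumption is local asymptotic normality.

**Assumption 1.** *The score $\dot\ell(x)=\partial_\theta\log p(x|\theta)|_{\theta=\theta_0}$ exists almost surely under $\theta_0$, with mean zero and positive definite covariance matrix $I$. With $\Delta_n=n^{-1/2}\sum_{i=1}^nI^{-1}\dot\ell(X_i)$, for every $r>0$,*

$$
\epsilon_n(r):=\sup_{\|h\|\le r}\Big|R_n(\theta_0+h/\sqrt n)+h^\top I\Delta_n-\tfrac12h^\top Ih\Big|=o_P(1).
$$

Partition $I$ according to $(\nu,\xi)$ and write

$$
I=\begin{pmatrix}I_\nu&B\\B^\top&C\end{pmatrix},\qquad
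I_{\xi|\nu}=C-B^\top I_\nu^{-1}B,\qquad
\kappa=\frac{|I_{\xi|\nu}|^{-1/2}\pi(\theta_0)}{\pi_0(\nu_0)} .
$$

The power posterior is $\pi_t(\theta|\mathbf X^n)=e^{-tR_n(\theta)}\pi(\theta)/M_t$. For fixed $t$, it is called $\sqrt n$-consistent if $P(M_t<\infty)\to1$ and, for every sequence $r_n\to\infty$, the mass it gives to $\{\|\theta-\theta_0\|>r_n/\sqrt n\}$ is $o_P(1)$. The same definition applies to the null power posterior $\pi_{0,t}(\nu|\mathbf X^n)$.

For $0<s<1$, the Rényi divergence is

$$
D_s(\theta)=-\frac1{1-s}\log\int p(x|\theta_0)^sp(x|\theta)^{1-s}\,\mathrm d\mu(x).
$$

The Kullback-Leibler divergence is $D_1(\theta)=n^{-1}ER_n(\theta)$. These quantities lie in $[0,\infty]$, and

$$
D_s(\theta)\text{ is nondecreasing in }s,\qquad \lim_{s\uparrow1}D_s(\theta)=D_1(\theta); \tag{1}
$$

see van Erven and Harremoës (2014, Theorems 3 and 5). The next two assumptions are needed only when $b\to0$.

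**Assumption 2.** *For each fixed $s\in(0,1]$, we have $\inf_{\|\theta-\theta_0\|\ge\delta}D_s(\theta)>0$ for every $\delta>0$, and*

$$
D_s(\theta)=(1+o(1))\frac s2(\theta-\theta_0)^\top I(\theta-\theta_0)\quad\text{as }\theta\to\theta_0 .
$$

For $m>0$, define the deterministic integrals

$$
G_s(m)=\int_\Theta e^{-mD_s(\theta)}\pi(\theta)\,\mathrm d\theta,\qquad
G_s^{(0)}(m)=\int_{\tilde\Theta_0}e^{-mD_s(\nu,\xi_0)}\pi_0(\nu)\,\mathrm d\nu .
$$

**Assumption 3.** *There are $s^*\in(0,1)$ and $c^*,c_0^*>0$ such that $G_{s^*}(c^*)<\infty$ and $G^{(0)}_{s^*}(c_0^*)<\infty$.*

Let $\chi^2(d,\lambda)$ denote a chi-squared variable with $d$ degrees of freedom and noncentrality $\lambda$.

**Theorem 1.** *Let Assumption 1 hold. Let $a>b>0$, where $a$ is fixed and $b$ may depend on $n$, and let $\pi_a(\theta|\mathbf X^n)$ and $\pi_{0,a}(\nu|\mathbf X^n)$ be $\sqrt n$-consistent. Let $\sqrt n(\theta_n-\theta_0)\to\eta=(\eta_\nu,\eta_\xi)$, and put $d=p-p_0$ and $\lambda=\eta_\xi^\top I_{\xi|\nu}\eta_\xi$. Then the following weak limits hold under $P^n_{\theta_n}$.*

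*(a) If $b$ is fixed and $\pi_b(\theta|\mathbf X^n)$, $\pi_{0,b}(\nu|\mathbf X^n)$ are $\sqrt n$-consistent, then*

$$
\frac2{a-b}\log\Lambda_{a,b}+\frac d{a-b}\log\frac ab\ \rightsquigarrow\ \chi^2(d,\lambda). \tag{2}
$$

*(b) If Assumptions 2 and 3 hold, $b\to0$ and $nb\to\infty$, then (2) holds.*

*(c) If Assumptions 2 and 3 hold and $nb\to b^*$ with $\max(c^*,c_0^*)<b^*<\infty$, then*

$$
2\log\Lambda_{a,b}+d\log\frac{an}{2\pi}\ \rightsquigarrow\ a\chi^2(d,\lambda)+2\log\kappa-2\log\frac{G_1(b^*)}{G_1^{(0)}(b^*)} .
$$

**Remark 1.** This is Theorem 2 of Wang and Xu (2020), with fewer hypotheses. They also require that $D_1$ be finite everywhere, that $V(\theta)=\operatorname{Var}R_1(\theta)$ be $O(\|\theta-\theta_0\|^2)$ near $\theta_0$, and that two prior integrals weighted by $V$ be finite. They allow different Rényi orders for the two integrals in Assumption 3. By (1), the larger order serves for both, with the same $c^*$ and $c_0^*$.

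**Remark 2.** Two slips in the original statement of (c) are corrected above. A stray logarithm in front of $G_1^{(0)}(b^*)$ is removed. Also, the original displays only $b^*>c^*$, although its proof needs $b^*>c_0^*$ when it is applied to the null model. Section 3 shows that (c) is false if this condition is omitted.

The proof of (b) and (c) rests on the following bounds, which need none of Assumptions 1–3.

**Proposition 1.** *Let $0<s<1$ and $0<t\le(1-s)/2$. For every $n$,*

$$
G_1(nt)\ \le\ EM_t\ \le\ (EM_t^2)^{1/2}\ \le\ G_s(nt). \tag{3}
$$

*Consequently, if $G_1(nt)>0$ and $G_s(nt)<\infty$, then*

$$
E\left(\frac{M_t}{G_1(nt)}-1\right)^2\le\left(\frac{G_s(nt)}{G_1(nt)}\right)^2-1. \tag{4}
$$

When $t\to0$, the order $s$ may be taken as close to one as we wish. This gives a single result for both vanishing settings.

**Proposition 2.** *Let Assumptions 2 and 3 hold. If $t\to0$ and $nt\to m^*\in(c^*,\infty]$, then $M_t/G_1(nt)\to1$ in mean square.*

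## 3 Example

Consider the model $\mathcal N_p(\theta,\mathbf I_p)$ with $\theta_0=0$ and $\pi\equiv1$. Then $D_s(\theta)=s\|\theta\|^2/2$, and

$$
G_s(m)=\Big(\frac{2\pi}{sm}\Big)^{p/2},\qquad M_t=G_1(nt)\exp\{tn\|\bar X\|^2/2\},
$$

where $\bar X$ is the sample mean. For $t<1/2$ and $s=1-2t$, the chain (3) divided by $G_1(nt)$ reads

$$
1\le(1-t)^{-p/2}\le(1-2t)^{-p/4}\le(1-2t)^{-p/2}.
$$

All four terms tend to one as $t\to0$, whatever the behavior of $nt$.

The same model justifies Remark 2. Take $p=2$, $p_0=1$, $\theta_n=0$, $a=1$, $b=1/n$ with $n\ge2$, and

$$
\pi_0(\nu)=e^{\nu^2/2}/(1+\nu^2).
$$

Assumptions 1–3 hold with $s^*=1/2$, $c^*=1/2$ and $c_0^*=2$. The additional conditions of Wang and Xu (2020) also hold, since $V(\theta)=\|\theta\|^2$ and $Ve^{-2D_1}$ is integrable under both priors.

Let $Y$ be the first coordinate of $\bar X$. The full posterior is $\mathcal N_2(\bar X,\mathbf I_2/n)$. The null posterior is $\mathcal N(nY/(n-1),1/(n-1))$, reweighted by the bounded, continuous and positive function $(1+\nu^2)^{-1}$. Hence both are $\sqrt n$-consistent. Moreover, $b^*=1>c^*$, and both $G_1(1)$ and $G_1^{(0)}(1)$ are finite and positive, so the limit in (c) is finite. However,

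$$
M_b^{(0)}=\int_{\mathbb R}\frac{e^{\nu Y}}{1+\nu^2}\,\mathrm d\nu=\infty\quad\text{almost surely},
$$

while $M_a$, $M_b$ and $M_a^{(0)}$ are finite and positive. Thus $\Lambda_{a,b}=\infty$ almost surely, and $b^*>c^*$ alone is not sufficient.

## 4 Conclusion

We have proved the theorem of Wang and Xu (2020) in all three settings. For a vanishing power, the normalized marginal likelihood concentrates because its first two moments are trapped between Rényi integrals of nearly equal order. This step uses neither a likelihood expansion nor any property of the power posterior, and it needs no variance conditions.

# Appendices

## Appendix A Preliminary results

The three lemmas below are standard in substance. They correspond to Lemmas 1–6 of Wang and Xu (2020). Put

$$
K=(2\pi)^{p/2}|I|^{-1/2}\pi(\theta_0),\qquad Q_n=\Delta_n^\top I\Delta_n .
$$

Under Assumption 1, the central limit theorem gives $\Delta_n\rightsquigarrow\mathcal N(0,I^{-1})$ under $P$. In particular, $Q_n=O_P(1)$.

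**Lemma 1.** *Let Assumptions 2 and 3 hold, and let $s\in[s^*,1]$.*

*(i) For $m\ge c^*$, $G_s(m)$ is finite, positive and continuous in $m$, and $G_s(m)\to G_1(m)$ as $s\uparrow1$.*

*(ii) For fixed $s$, $m^{p/2}G_s(m)\to s^{-p/2}K$ as $m\to\infty$.*

*Proof.* By (1), all the integrands in (i) are bounded by the integrable function $e^{-c^*D_{s^*}}\pi$. They are positive near $\theta_0$. Thus (i) follows from (1) and dominated convergence.

For (ii), choose a ball around $\theta_0$, contained in $\Theta$, on which $\pi$ is bounded and $D_s(\theta)\ge\gamma\|\theta-\theta_0\|^2$ for some $\gamma>0$. Substitute $\theta=\theta_0+h/\sqrt m$ on this ball. The integrand is then bounded by a multiple of $e^{-\gamma\|h\|^2}$, so the contribution of the ball to $m^{p/2}G_s(m)$ tends to

$$
\pi(\theta_0)\int_{\mathbb R^p} e^{-sh^\top Ih/2}\,\mathrm dh=s^{-p/2}K .
$$

Outside the ball, $D_s\ge\epsilon$ for some $\epsilon>0$. The contribution there is at most $m^{p/2}e^{-(m-c^*)\epsilon}G_s(c^*)$, which tends to zero. ∎

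**Lemma 2.** *Let Assumption 1 hold. If $t>0$ is fixed and $\pi_t(\theta|\mathbf X^n)$ is $\sqrt n$-consistent, then*

$$
M_t=(1+o_P(1))\,K(nt)^{-p/2}e^{tQ_n/2}. \tag{5}
$$

*Proof.* For large $n$, let $r_n$ be the largest integer $r\in[1,n^{1/4}]$ such that $P\{\epsilon_n(r)>1/r\}\le1/r$. Each fixed $r$ qualifies eventually. Hence $r_n\to\infty$, $r_n/\sqrt n\to0$ and $\epsilon_n(r_n)=o_P(1)$. Using the continuity of $\pi$ at $\theta_0$ and completing the square, we get

$$
\begin{aligned}
&\int_{\|\theta-\theta_0\|\le r_n/\sqrt n}e^{-tR_n(\theta)}\pi(\theta)\,\mathrm d\theta\\
&\qquad=(1+o_P(1))\,n^{-p/2}\pi(\theta_0)e^{tQ_n/2}\int_{\|h\|\le r_n}e^{-t(h-\Delta_n)^\top I(h-\Delta_n)/2}\,\mathrm dh .
\end{aligned}
$$

By consistency, the left side is $(1+o_P(1))M_t$. Since $\Delta_n=O_P(1)$, the last integral tends in probability to $(2\pi/t)^{p/2}|I|^{-1/2}$. ∎

Write $\Delta_n=(u_n,v_n)$ according to $(\nu,\xi)$. Restricting to vectors $h=(h_\nu,0)$ shows that the null model satisfies Assumption 1, with $I_\nu$ in place of $I$ and $\Delta_n^{(0)}=u_n+I_\nu^{-1}Bv_n$ in place of $\Delta_n$. It also inherits Assumption 2. Hence Lemmas 1 and 2 and Propositions 1 and 2 apply to the null model, with dimension $p_0$, constant $c_0^*$ and quadratic form $Q_n^{(0)}=\Delta_n^{(0)\top}I_\nu\Delta_n^{(0)}$.

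The last lemma uses the following form of Le Cam's first and third lemmas (van der Vaart, 1998, Examples 6.5 and 6.7). Suppose that, under $P_n$, the pair $(Y_n,\log \mathrm dP_n'/\mathrm dP_n)$ converges weakly to a normal vector $(Y,Z)$ with $EZ=-\operatorname{Var}(Z)/2$. Then $P_n(A_n)\to0$ implies $P_n'(A_n)\to0$, and $Y_n\rightsquigarrow Y+\operatorname{Cov}(Y,Z)$ under $P_n'$.

**Lemma 3.** *Let Assumption 1 hold and let $\sqrt n(\theta_n-\theta_0)\to\eta$. Then $P(A_n)\to0$ implies $P^n_{\theta_n}(A_n)\to0$, and $W_n:=Q_n-Q_n^{(0)}\rightsquigarrow\chi^2(d,\lambda)$ under $P^n_{\theta_n}$.*

*Proof.* Assumption 1 gives $-R_n(\theta_n)=\eta^\top I\Delta_n-\eta^\top I\eta/2+o_P(1)$. Le Cam's lemmas with $Y_n=\Delta_n$ give the first claim, and show that $\Delta_n\rightsquigarrow\mathcal N(\eta,I^{-1})$ under $P^n_{\theta_n}$. The lower right block of $I^{-1}$ is $I_{\xi|\nu}^{-1}$, so $v_n\rightsquigarrow\mathcal N(\eta_\xi,I_{\xi|\nu}^{-1})$. Expanding the two quadratic forms gives $W_n=v_n^\top I_{\xi|\nu}v_n$, and the second claim follows. ∎

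## Appendix B Proofs in Section 2

***Proof of Proposition 1.*** Put $Z(\theta)=e^{-tR_n(\theta)}$. Jensen's inequality gives $EZ(\theta)\ge e^{-ntD_1(\theta)}$, a bound that is trivial when $D_1(\theta)=\infty$. Integrating against $\pi$ gives $EM_t\ge G_1(nt)$.

Since the observations are independent and $s\le1-2t<1$, (1) gives

$$
EZ(\theta)^2=\left(\int p(x|\theta_0)^{1-2t}p(x|\theta)^{2t}\,\mathrm d\mu(x)\right)^n=e^{-2ntD_{1-2t}(\theta)}\le e^{-2ntD_s(\theta)} .
$$

By Tonelli's theorem and the Cauchy-Schwarz inequality,

$$
(EM_t)^2\le EM_t^2=\iint E[Z(\theta)Z(\theta')]\,\pi(\theta)\pi(\theta')\,\mathrm d\theta\,\mathrm d\theta'\le G_s(nt)^2 .
$$

This proves (3). The variable $U=M_t/G_1(nt)$ has $EU\ge1$, so $E(U-1)^2\le EU^2-1$. This gives (4). ∎

***Proof of Proposition 2.*** Fix $s\in[s^*,1)$. By Lemma 1(i), the bound (4) applies for all large $n$. By Lemma 1,

$$
\frac{G_s(nt)}{G_1(nt)}\to\rho_s:=\begin{cases}s^{-p/2},&m^*=\infty,\\ G_s(m^*)/G_1(m^*),&m^*<\infty.\end{cases}
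$$

Therefore $\limsup_nE(M_t/G_1(nt)-1)^2\le\rho_s^2-1$. In both cases, $\rho_s\to1$ as $s\uparrow1$. ∎

***Proof of Theorem 1.*** Recall that $|I|=|I_\nu||I_{\xi|\nu}|$. Whenever (5) holds for both the full and the null model, division gives

$$
2\log\mathrm{BF}_t=tW_n-d\log\frac{nt}{2\pi}+2\log\kappa+o_P(1). \tag{6}
$$

By Lemma 2, this holds for $t=a$ in all three settings, and for $t=b$ in setting (a).

In setting (b), Proposition 2 and Lemma 1(ii) give $M_b=(1+o_P(1))K(nb)^{-p/2}$. This is again (5), because $bQ_n=o_P(1)$. The same argument applies to the null model, so (6) holds for $t=b$. Thus in settings (a) and (b), subtraction gives

$$
2\log\Lambda_{a,b}+d\log\frac ab=(a-b)W_n+o_P(1), \tag{7}
$$

where $a-b$ has a positive limit.

In setting (c), Proposition 2 and Lemma 1(i), applied to both models, show that $\mathrm{BF}_b$ tends in probability to $G_1(b^*)/G_1^{(0)}(b^*)\in(0,\infty)$. Together with (6) for $t=a$, this gives

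$$
2\log\Lambda_{a,b}+d\log\frac{an}{2\pi}=aW_n+2\log\kappa-2\log\frac{G_1(b^*)}{G_1^{(0)}(b^*)}+o_P(1). \tag{8}
$$

In each setting, the expansions also show that the four integrals defining $\Lambda_{a,b}$ are finite and positive with $P$-probability tending to one. By Lemma 3, this remains true under $P^n_{\theta_n}$, the remainders in (7) and (8) vanish in $P^n_{\theta_n}$-probability, and $W_n\rightsquigarrow\chi^2(d,\lambda)$. Slutsky's lemma now gives (a), (b) and (c). ∎
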